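# Singularities of the mean density of states for arbitrary hopping: a sharp threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how strong hopping must be to make the mean density of states $\rho$ of $H=T+V$ singular. Here $T$ is an arbitrary Hermitian matrix, and $V$ is diagonal with i.i.d. centered entries of variance $\sigma^2\le\infty$. Their density is assumed positive, analytic in a strip, and decaying there faster than the Cauchy density by a power. The mean Green function is analytic at $E$, uniformly over all sizes and all $\|T\|\le b$, if and only if $E^2+\sigma^2>b^2$. The same inequality decides whether $\rho$ is uniformly positive near $E$. Uniform analyticity also holds at every energy, with no bound on $\|T\|$, if $\|AT-B\|\le b<\sigma$ for uniformly sparse and bounded matrices $A,B$, the columns of $A$ having norm at least one. This covers translation-invariant power-law hopping with any exponent, in any dimension and at any disorder strength. For Gaussian disorder, the smallest possible $\rho(0)$ vanishes as $(1-b/\sigma)^{1/2}$, and the uniform radius of analyticity at $E=0$ vanishes as $(1-b/\sigma)^{3/2}$. We find the exact prefactors, and the corresponding large-$b$ laws for symmetric stable disorder of index $1<\mu<2$.

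## 1 Introduction

Long-range hopping arises in dipolar gases, in atoms coupled through a cavity, and in the Fock space of interacting systems. Its basic model is $H=T+V$, with a hopping matrix $T$ and independent site energies $V$. When the entries of $T$ are independent, one obtains the Rosenzweig–Porter (RP) ensembles, with ergodic, fractal and localized phases [2,3]. Correlations in $T$ can change this picture completely [4].

Safonova, Feigel'man and Kravtsov [1] computed the mean density of states (DoS) of the Lévy-RP ensemble. They found that it responds to the ergodic transition but not to the localization transition, and proposed the rescaled $\rho(0)$ as an order parameter. This quantity depends on one ratio $\xi$ of hopping to disorder, and the transition appears because $\xi$ tends to $0$ or $\infty$ with the matrix size. Their proposal raises a general question: *which hopping can make the DoS singular, or make it vanish, at a finite coupling?*

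The DoS is bounded for any hopping by Wegner's estimate [5]. Analyticity has been proved at strong disorder on lattices and trees [6,7], and for nearly Cauchy disorder on the Bethe lattice [8]. Smoothness is known in the localized regime [9]; see [10] for correlated heavy-tailed potentials. For completely arbitrary hopping, the only analyticity result we know is Lloyd's exact solution for Cauchy disorder [11,12]. In the other direction, Belinschi, Benaych-Georges and Guionnet [13] showed that free convolution with a law of finite variance can produce a singular zero of the density.

We show that this free example is the worst case among all Hermitian matrices. For the disorder specified in assumption (A) below, we prove three results.

- Hopping of norm at most $b$ can produce a singularity or a zero of the DoS at $E$ exactly when $E^2+\sigma^2\le b^2$ (Theorem 1). If the variance is infinite, no bounded hopping can do so.
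- For analyticity, only the part of $T$ that survives sparse operations matters (Theorem 2). In particular, the DoS for translation-invariant power-law hopping is analytic at every energy, even when the hopping is non-summable and unbounded.
- For Gaussian disorder, the minimal value of $\rho(0)$ is an order parameter with critical point $b=\sigma$ and exponent $1/2$. For Lévy stable disorder the critical point moves to infinity (Theorem 3).

These statements concern the spectrum only, and assume nothing about eigenvectors.

The method is to rewrite the analytically continued disorder average as an average with a *positive* weight, which can be iterated over $N$ sites without loss. Positive representations of complex weights are familiar from the sign problem [14]. We also borrow the analytic-disc argument behind Bochner's tube theorem. Multiplying $T$ by an auxiliary matrix to shorten its range resembles the matrix-inversion trick of [4].

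Section 2 states Theorems 1 and 2 and proves the regularity assertions. Section 3 treats the critical scaling. Section 4 proves sharpness and discusses power-law and Lévy hopping. Section 5 concludes.

## 2 Density of states for arbitrary hopping

### 2.1 Definitions

Let $T$ be a Hermitian $N\times N$ matrix and $V=\mathrm{diag}(V_1,\dots,V_N)$. We identify vectors with diagonal matrices and scalars with multiples of the identity. For a matrix, $\operatorname{Im}M=(M-M^*)/2i$. We always assume:

**(A)** The $V_j$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty]$. Their density $p$ is positive on $\mathbb R$ and holomorphic near a strip $|\operatorname{Im}v|\le a$. In this strip $|p(v)|\le C(1+|v|)^{-1-\mu}$ for some $\mu>1$.

The mean Green function and the DoS are
$$\bar G_T(z)=\mathbb E\,(T+V-z)^{-1},\qquad \rho_T(E)=\frac1{\pi N}\operatorname{Im}\operatorname{tr}\bar G_T(E+i0).$$

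We shall often shift all integration contours simultaneously. This is allowed when $f(w+\zeta)$ is bounded for $w\in\mathbb R^N$ and holomorphic in the scalar $\zeta$ in the relevant strip. Indeed, $\int f(w+\zeta)\prod_jp(w_j+\zeta)\,dw$ is then holomorphic and invariant under real translations of $\zeta$, hence constant.

A shift to $\mathbb R-ia$ continues $\bar G_T$ to $\operatorname{Im}z>-a$, but gives a bound exponential in $N$. We call a family of matrices, of any sizes, **regular at $E$** if there are $\delta,C>0$ such that
$$\|\bar G_T(z)\|\le C\qquad\text{for all }|z-E|\le\delta\text{ and all }T\text{ in the family.}$$
By Montel's theorem, every limit of the $\rho_T$ is then analytic near $E$. Random hopping that is independent of $V$ and takes values in the family is covered by conditioning.

We need two one-site functions,
$$m(\omega)=\mathbb E\,\frac1{V_1-\omega},\qquad h(\omega)=-\frac1{m(\omega)}-\omega .$$
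For $\operatorname{Im}\omega>0$,
$$\operatorname{Im}h=\frac{\operatorname{Im}\omega}{|m|^2}\operatorname{Var}\frac1{V_1-\omega}
=\frac{\operatorname{Im}\omega}{2|m|^2}\,\mathbb E\frac{(V_1-V_2)^2}{|V_1-\omega|^2|V_2-\omega|^2}.\tag{1}$$
Since $\operatorname{Im}m=\pi p$ on $\mathbb R$, both $\operatorname{Im}m$ and $\operatorname{Im}h$ are strictly positive on the closed upper half-plane. As $|\omega|\to\infty$ in the upper half-plane,
$$h(\omega)\to0,\qquad \liminf\frac{|\omega|^2\operatorname{Im}h(\omega)}{\operatorname{Im}\omega}\ge\sigma^2.\tag{2}$$
To see the first limit, write $\omega^2m+\omega=\int_{\mathbb R-ia}v^2p(v)(v-\omega)^{-1}dv$. The function $v^2p$ lies in $L^q$ for some $1<q<\infty$. The kernel is bounded in the dual space and tends to zero locally uniformly, so the integral tends to zero. The second statement follows from (1) and Fatou's lemma.

### 2.2 Phase diagram

Let $\mathcal T_b$ be the family of all Hermitian matrices of norm at most $b$.

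**Theorem 1.** Assume (A). For $E\in\mathbb R$ and $b>0$ the following are equivalent.

1. $E^2+\sigma^2>b^2$.
2. $\mathcal T_b$ is regular at $E$.
3. There are $c,\delta>0$ such that $\rho_T\ge c$ on $[E-\delta,E+\delta]$ for all $T\in\mathcal T_b$.

A large norm alone does not produce a singularity. Call a possibly rectangular matrix **$K$-sparse** if each row and each column has at most $K$ nonzero entries, all of modulus at most $K$.

**Theorem 2.** Assume (A), and fix $b<\sigma$ and $K\in\mathbb N$. Consider all Hermitian $T$ for which there are $K$-sparse matrices $A,B$ such that every column of $A$ has Euclidean norm at least one and
$$\|AT-B\|\le b.\tag{3}$$
This family is regular at every real $E$. More generally, $\mathbb E(T+V-E+Z)^{-1}$ continues from $\operatorname{Im}Z>0$ to a matrix ball $\|Z\|\le\delta$, where its norm is at most $C$. The constants $\delta,C$ depend only on $p,b,K,E$.

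For finite $\sigma$ the conclusion fails at $b=\sigma$: take $A=1$, $B=0$ and $E=0$, and use Theorem 1.

### 2.3 Calculation process: hopping of bounded norm

For $k>0$ consider the circle through $\pm b$,
$$\mathcal C=\{s:\ \operatorname{Im}s=k(|s|^2-b^2)\}.\tag{4}$$
Its center is $s_0=i/2k$ and its radius is $r=(b^2+1/4k^2)^{1/2}$. For $\operatorname{Im}z>kb^2-a$ and $s\in\mathcal C$, put
$$\Pi_z(s)=1+2\operatorname{Re}\big[(s-s_0)\,m(z+s)\big].$$
Evaluate $m$ and $h$ at $z+s$. Where $m\neq0$ we have $\Pi_z=|m|^2(|z+h+s_0|^2-r^2)$, so $\Pi_z$ has the sign of
$$I_z(s)=\operatorname{Im}(z+h)+k\big(|z+h|^2-b^2\big).\tag{5}$$

**Lemma 1.** Suppose $\Pi_z>0$ on $\mathcal C$ for all $z$ in a compact subset of $\{\operatorname{Im}z>kb^2-a\}$. Then $\bar G_T$ is bounded on that set uniformly in $T\in\mathcal T_b$, and for every site $j$,
$$\operatorname{Im}\bar G_T(z)_{jj}\ge\min_{s\in\mathcal C}\operatorname{Im}m(z+s).\tag{6}$$

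*Proof.* The hypothesis survives a small increase of $b$, and the right side of (6) is continuous in $b$. We may therefore assume $\|T\|\le b_0<b$.

Let $\Omega$ be the closed exterior of $\mathcal C$, including $\infty$. It contains the line $\mathbb R-ia-z$. For $f$ holomorphic near $\Omega$,
$$\int_{\mathbb R-ia}f(v-z)p(v)\,dv=\int_{\mathcal C}f(s)\,\Pi_z(s)\frac{|ds|}{2\pi r}.\tag{7}$$
Indeed, both sides equal one for $f=1$. For $f(w)=(w-s_0)^{-n-1}$ both equal $m^{(n)}(z+s_0)/n!$. The general case follows by Laurent expansion. The right side of (7) is an average over a probability measure.

If all $w_j\in\Omega$, write $T+w=(w-s_0)+(T+s_0)$. Since $\|T+s_0\|\le r_0:=(b_0^2+1/4k^2)^{1/2}<r$, we get $\|(T+w)^{-1}\|\le(r-r_0)^{-1}$. Applying (7) at each site gives the same bound for $\bar G_T(z)$.

By the Schur complement formula, $(T+w)^{-1}_{jj}=(w_j-\Sigma_j)^{-1}$, where $\Sigma_j$ depends only on the other variables. There is no pole for $w_j\in\Omega$, so $\Sigma_j$ lies inside $\mathcal C$. Averaging over $w_j$ gives $m(z+\Sigma_j)$. The minimum principle for $\operatorname{Im}m$ yields (6). ∎

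*Proof that 1 implies 2 and 3 in Theorem 1.* Take $z=E$. By (2) and (4), there is an $L>b$, independent of $k$, such that $I_E>0$ on the part of $\mathcal C$ where $|s|\ge L$. This part lies in the upper half-plane, so $\operatorname{Im}m>0$ there too.

On the remaining part, $\operatorname{Im}s=O(k)$. As $k\to0$, both $\operatorname{Im}h$ and $\operatorname{Im}m$ stay above a positive constant there, and the other terms of (5) vanish. Fix a small $k$. By compactness, $\Pi_z$ and $\operatorname{Im}m(z+\cdot)$ are positive on $\mathcal C$ for all $z$ near $E$. Lemma 1 applies. ∎

The converse implications are proved in Section 4.1.

### 2.4 Calculation process: removing the sparse part

We now average over blocks of sites. Let $\mathbb H_n$ be the set of $n\times n$ matrices with $\operatorname{Im}M>0$, and write
$$\langle g\rangle=\int_{(\mathbb R+ia)^n}g(v)\prod_jp(v_j)\,dv_j .$$
The first lemma says that, for a small perturbation, only the mean of its imaginary part matters for positivity.

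**Lemma 2.** Fix $n$ and $\varepsilon,L>0$. The following holds for all sufficiently small $\kappa>0$. Let $f$ be bounded and holomorphic on $\mathbb H_n$, with $\operatorname{Im}f>0$. Let $Z$ be a matrix and $Z_1(v)$ a continuous matrix function on $(\mathbb R+ia)^n$, with
$$\|Z\|,\ \|Z_1(v)\|\le L\kappa,\qquad \operatorname{Im}\langle Z-Z_1\rangle\ge\varepsilon\kappa .$$
If $\operatorname{Im}\langle f(v+Z_1(v))\rangle\ge0$, then $\operatorname{Im}\langle f(v+Z)\rangle\ge0$.

*Proof.* Any holomorphic $f$ with $\operatorname{Im}f>0$ satisfies, for Hermitian $w$ and $s>0$,
$$|df(w+is)[X]|\le\frac{\|X\|}s\operatorname{Im}f(w+is),\tag{8}$$
$$|f(w+is+X)-f(w+is)|\le\frac{4\|X\|}s\operatorname{Im}f(w+is)\qquad(\|X\|\le s/2).\tag{9}$$
These follow from the Schwarz lemma on the discs $\lambda\mapsto w+is(1+\lambda X_0)(1-\lambda X_0)^{-1}$ and $\lambda\mapsto w+is+s\lambda X_0$, where $X_0=X/\|X\|$.

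Suppose there are counterexamples $f_\nu$ with $\kappa_\nu\to0$. An increasing real affine map normalizes them to $f_\nu(i)=i$. Passing to a subsequence, $f_\nu\to f$ locally uniformly. The Poisson formula and Harnack's inequality give
$$\int_{\mathbb R^n}\operatorname{Im}f_\nu(w+ia)\prod_j\frac{dw_j}{\pi(1+w_j^2)}=\operatorname{Im}f_\nu(i+ia)\le1+a.\tag{10}$$

*The limit is affine along scalar directions.* For $s\le a/2$, (9) and (10) show that $\langle f_\nu(v+is)\rangle$ and $\langle f_\nu(v+Z)\rangle$ differ by at most $C(s+\kappa_\nu)$. The first equals $\mathbb Ef_\nu(V+is)$, and the second has negative imaginary part. By Fatou's lemma,
$$\mathbb E\operatorname{Im}f(V+is)\le Cs.$$
Sum this over $s=2^{-l}$, and use Fubini's theorem and the positivity of $p$. For almost every $w\in\mathbb R^n$, the function $x\mapsto\operatorname{Im}f(w+x+i2^{-l})$ tends to zero in $L^1_{\rm loc}(\mathbb R)$. The Herglotz function $\zeta\mapsto f(w+\zeta)$ thus has zero spectral measure, so
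$$f(w+\zeta)=\alpha(w)+\beta(w)\zeta,\qquad \alpha(w),\beta(w)\in\mathbb R .$$
By continuity this holds for all $w\in\mathbb R^n$.

*Its derivative is a fixed positive functional.* By (8), $df(w+\zeta)$ has norm at most $\beta(w)$, which is its value on the identity. Such a functional on a matrix algebra is positive. On each Hermitian matrix its value is therefore real and holomorphic in $\zeta$, hence constant in $\zeta$. Call the functional $\Psi_w$.

The functions $f^{(s)}(M)=f(sM)/s$ all send $i$ to $i$, so their derivatives are equicontinuous near $i$. We have $\Psi_w=df^{(s)}(i+w/s)$ and $\Psi_0=df^{(s)}(i)$. Letting $s\to\infty$ gives $\Psi_w=\Psi_0=:\Psi$, with $\Psi[1]=1$.

*Contradiction.* It follows that
$$\kappa_\nu^{-1}\big\langle f_\nu(v+Z)-f_\nu(v+Z_1(v))\big\rangle=\kappa_\nu^{-1}\Psi[\langle Z-Z_1\rangle]+o(1).$$
On compact sets of $v$ this is Taylor's formula. By (9), (10) and (A), the region $\max_j|v_j|>R$ contributes $O(R^{1-\mu})$ uniformly in $\nu$. The left side has negative imaginary part, while that of the right side is at least $\varepsilon-o(1)$. ∎

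For row vectors $\mathbf a,\mathbf b\in\mathbb C^n$, define
$$\ell(M)=\mathbf b+\mathbf aM,\qquad P=\mathrm{diag}(|\mathbf a_j|^2),\qquad
\mathcal D_k=\{M:\operatorname{Im}M+k\,\ell(M)^*\ell(M)>0\}.$$
The open set $\mathcal D_k$ contains $\mathbb H_n$. It plays the role of $\Omega$.

**Lemma 3.** Fix $n,K,L,\varepsilon>0$ and $0<\theta<\sigma^2$. Let the entries of $\mathbf a,\mathbf b$ be bounded by $K$. For all sufficiently small $\kappa$, all $0\le k\le L\kappa$, and all bounded holomorphic $f$ on $\mathcal D_k$,
$$\big|\langle f(v+Z)\rangle\big|\le\sup_{\mathcal D_k}|f|,\qquad\text{where } Z=i(2\varepsilon\kappa-k\theta P).$$

*Proof.* Put $\chi(v)=\exp(-\sum_jv_j^2/R^2)$ and
$$Q(v)=\chi(v)(\mathbf b^*+v\mathbf a^*)(\mathbf b+\mathbf av).$$
Under the law weighted by $\chi$, the $V_j$ remain i.i.d., with some variance $\sigma_R^2$. Hence $\mathbb EQ(V)\ge(\mathbb E\chi)\sigma_R^2P$. By Fatou's lemma we can fix $R$ so large that $\mathbb EQ(V)\ge\theta P$. The function $Q$ and its derivatives are bounded for $|\operatorname{Im}v_j|\le a$.

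Let $Z_1(v)=i\varepsilon\kappa-ikQ(v)$. For $w\in\mathbb R^n$ and $0\le s\le a$, the matrix $M=w+is+Z_1(w+is)$ satisfies
$$\operatorname{Im}M\ge s+\varepsilon\kappa-kQ(w)-Cks,$$
$$\ell(M)^*\ell(M)\ge\chi(w)\,\ell(M)^*\ell(M)\ge Q(w)-C(s+\kappa).$$
The last step uses $\|M-w\|\le C(s+\kappa)$ and $\chi(w)\|\ell(w)\|\le C$. Thus $M\in\mathcal D_k$ for small $\kappa$.

Suppose first that $\operatorname{Im}f>0$ on $\mathcal D_k$. We may shift the contour to $\mathbb R^n$, which shows $\operatorname{Im}\langle f(v+Z_1(v))\rangle\ge0$. Also,
$$\operatorname{Im}\langle Z-Z_1\rangle=\varepsilon\kappa+k(\mathbb EQ-\theta P)\ge\varepsilon\kappa.$$
Lemma 2 gives $\operatorname{Im}\langle f(v+Z)\rangle\ge0$. For general $f$, apply this to $i(c-e^{i\phi}f)$ with $c>\sup|f|$ and $\phi\in\mathbb R$. ∎

*Proof of Theorem 2.* Replacing $T,B$ by $T-E$, $B-EA$ and increasing $K$, we may take $E=0$. The function
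$$\mathcal G(Z)=\langle(T+v+Z)^{-1}\rangle$$
is holomorphic for $\|Z\|<a$ and is the required continuation. Since $\bar G_T(z)=\mathcal G(-\bar z)^*$, it suffices to bound $\mathcal G$ near zero. All constants below are independent of $N$, $T$ and $\kappa$.

*Blocks.* For each row $\alpha$, let its block be the union of the supports of that row in $A$ and in $B$. These two rows, restricted to the block, define $\ell_\alpha$, $P_\alpha$ and $\mathcal D_k^\alpha$. The condition on the columns of $A$ says $\sum_\alpha P_\alpha\ge1$.

A block has at most $2K$ sites, and a site lies in at most $2K$ blocks. We can therefore color the rows with $4K^2$ colors so that blocks of equal color are disjoint. Let $D=AT-B$. Let $A_c,D_c$ consist of the rows of color $c$, and let $P_c$ be the sum of the corresponding $P_\alpha$. Fix $\theta\in(b^2,\sigma^2)$ and set
$$\varepsilon=\frac{\theta-b^2}4,\qquad Y_c=D_c^*D_c-\theta P_c,\qquad Y_0=-\sum_cY_c\ge4\varepsilon .$$

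*Reduction to one color.* Choose functions $\zeta_c$, holomorphic in the unit disc and continuous on its closure, with $\zeta_c(0)=1$. We require their real parts on the circle to be nonnegative, with disjoint supports. Schwarz integrals of smooth bumps of mean one have these properties. For $\|Z\|\le\varepsilon\kappa$ put
$$Z(\lambda)=Z+i\kappa\Big(Y_0+\sum_c\zeta_c(\lambda)Y_c\Big).$$
Then $Z(0)=Z$, and $\|Z(\lambda)\|\le C\kappa<a$ for small $\kappa$. By the maximum principle, it suffices to bound $\mathcal G(Z(\lambda))$ for $|\lambda|=1$.

At such a point, $\operatorname{Re}\zeta_c$ vanishes for all colors except possibly one color $c$. With $k=\kappa\operatorname{Re}\zeta_c(\lambda)$,
$$Z(\lambda)=i(2\varepsilon\kappa-k\theta P_c)+X,\qquad \|X\|\le C\kappa,\qquad \operatorname{Im}X\ge\varepsilon\kappa+kD_c^*D_c .$$

*A deterministic bound.* Partition the sites into the blocks of color $c$ and singletons, taking $\mathbf a=\mathbf b=0$ for singletons. Let $M$ be block diagonal with each $M_\alpha\in\mathcal D_k^\alpha$. For a unit vector $\psi$, put $\varphi=(T+M+X)\psi$. The vector $u$ with components $\ell_\alpha(M_\alpha)\psi$, over the rows of color $c$, equals
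$$u=A_c\varphi-A_cX\psi-D_c\psi .$$
If $\|\varphi\|\le\kappa$, then $\|u\|^2\le\|D_c\psi\|^2+C\kappa$. In that case
$$\|\varphi\|\ge\operatorname{Im}(\psi^*\varphi)\ge\varepsilon\kappa+k\|D_c\psi\|^2-k\|u\|^2\ge\varepsilon\kappa-C\kappa^2 .$$
For small $\kappa$ we conclude that $\|(T+M+X)^{-1}\|\le C/\kappa$ on the product of the domains.

*Averaging.* Apply Lemma 3, one block at a time, to a matrix element of this inverse between two unit vectors. Each step leaves a holomorphic function of the remaining blocks with the same bound. Hence $\|\mathcal G(Z(\lambda))\|\le C/\kappa$. Fixing $\kappa$ small proves the theorem with $\delta=\varepsilon\kappa$. ∎

## 3 Single-parameter scaling

Take symmetric stable disorder,
$$\mathbb Ee^{itV_j}=e^{-|Wt|^\mu/\mu},\qquad 1<\mu\le2,$$
and put $\xi=b/W$. For $\mu=2$ this is Gaussian disorder with $\sigma=W$. Gaussian RP hopping of variance $N^{-\gamma}$ has norm about $2N^{(1-\gamma)/2}$, so in that case $\xi$ is the scaling variable of [1] up to a constant. Theorem 1 gives the critical value $\xi_c=1$ for $\mu=2$ and $\xi_c=\infty$ for $\mu<2$.

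Define the minimal DoS and the uniform radius of analyticity at the band center by
$$\mathcal R(\xi)=W\inf_{T\in\mathcal T_b}\rho_T(0),\qquad
\Delta(\xi)=\sup\Big\{\delta>0:\sup_{T\in\mathcal T_b}\ \sup_{|z|\le\delta W}\|\bar G_T(z)\|<\infty\Big\},$$
with $\sup\emptyset=0$.

**Theorem 3.** Both functions are positive for $\xi<\xi_c$. For $\mu=2$ they vanish for $\xi\ge1$, and as $\xi\uparrow1$,
$$\mathcal R(\xi)\sim\frac1\pi(1-\xi)^{1/2},\qquad \Delta(\xi)\sim\frac4{3\sqrt3}(1-\xi)^{3/2}.$$
For $1<\mu<2$, as $\xi\to\infty$,
$$\mathcal R(\xi)\sim\frac1\pi\Big(\frac{\Gamma(\mu)}{\xi^2}\Big)^{\frac1{2-\mu}},\qquad
\Delta(\xi)\sim(2-\mu)\Gamma(\mu)\Big(\frac{(\mu-1)\Gamma(\mu)}{\xi^2}\Big)^{\frac{\mu-1}{2-\mu}}.$$

In the formal limit $\mu\to1$ these become $\pi\mathcal R\sim\xi^{-2}$ and $\Delta\sim1$, in agreement with Lloyd's solution.

*Preliminaries.* Set $W=1$. The function $m(\omega)=i\int_0^\infty e^{i\omega t-t^\mu/\mu}dt$ is entire. Rotate the ray of integration and apply Watson's lemma. As $|\omega|\to\infty$ with $|\arg(-i\omega)|\le5\pi/8$, this gives
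$$h=i\Gamma(\mu)(-i\omega)^{1-\mu}(1+o(1)),\qquad\text{and for }\mu=2:\quad h=-\frac1\omega-\frac2{\omega^3}+O(|\omega|^{-5}).\tag{11}$$
Symmetric stable densities are positive, and $p(v)=(m(v)+m(-v))/2\pi i$. Hence (A) holds for every $a$.

Define
$$F(k)=(1-\xi^2)k-2k^3\quad(\mu=2),\qquad F(k)=\Gamma(\mu)k^{\mu-1}-\xi^2k\quad(\mu<2).$$
Let $k_0$ be the positive zero of $F$, and let $F_*=\max_{k>0}F$. The ratio $F(\lambda k_0)/F_*$ does not depend on $\xi$. The asymptotics in the theorem read
$$\pi\mathcal R\sim k_0,\qquad \Delta\sim F_*.\tag{12}$$
Positivity follows from Theorem 1. For $\mu=2$, vanishing at $\xi\ge1$ follows from (12) and monotonicity in $\xi$.

*Proof of the lower bounds in (12).* Use Lemma 1 with $b=\xi$, $|z|\le F_*$ and $k=\lambda k_0$, where $\lambda\in(0,1)$ is fixed. Put $\omega=z+s$ with $s\in\mathcal C$. Below, $o(1)$ refers to $\xi\to\xi_c$ followed by $L\to\infty$. We have $k\xi^2\to0$, $k|\omega|=O(1)$, and
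$$\operatorname{Im}\omega=k(|\omega|^2-\xi^2)+O(|z|).\tag{13}$$
On $|\omega|\le L$, both $I_z$ and $\operatorname{Im}m$ stay above a positive constant, as in Section 2.3. On $|\omega|\ge L$ we claim
$$I_z\ge F(k)-|z|-o(F_*).\tag{14}$$

For $\mu<2$, let $\vartheta=\arg(-i\omega)$. By (13), $k|\omega|=\cos\vartheta+o(1)$, so $|\vartheta|\le\pi/2+o(1)$. Log-concavity of the cosine gives $(\cos\vartheta)_+^{\mu-1}\le\cos((\mu-1)\vartheta)$, and the right side is bounded away from zero. Thus (11) yields $\operatorname{Im}h\ge(1-o(1))\Gamma(\mu)k^{\mu-1}$. This proves (14).

For $\mu=2$, put $\zeta=-1/\omega=x+iy$. Since $|z|=O(k^3)$, (13) gives
$$y=k\big(1-(1+o(1))|\zeta|^2\big)\in(0,k].$$
The remainder $e=h-\zeta-2\zeta^3$ has positive imaginary part for real $\omega$. By (11) and Cauchy's estimate, $e=O(|\omega|^{-5})$ and $e'=O(|\omega|^{-6})$. Therefore
$$\operatorname{Im}e\ge-C|\omega|^{-6}\operatorname{Im}\omega=-Cy|\zeta|^4.$$
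Here we integrate $e'$ from the real axis if $\operatorname{Im}\omega\le|\operatorname{Re}\omega|$, and use the bound on $e$ otherwise. Also $|z+h|^2=(1+o(1))|\zeta|^2$, because $|\zeta|\ge ck$. Adding the terms,
$$\operatorname{Im}h+k|z+h|^2\ge k\big(1+6x^2-2y^2-o(1)(x^2+y^2)\big)\ge k-(2+o(1))k^3 .$$
This again proves (14).

Choosing $\lambda$ to maximize $F$ gives $\Delta\ge(1-o(1))F_*$. Next take $z=0$, where $I_0>0$ for each fixed $\lambda<1$. By (4) and (5), on $|s|\ge L$,
$$\operatorname{Im}m(s)=|m|^2\big(I_0+k|s|^2-k|h|^2\big)\ge(1-o(1))k .$$
Now (6) and $\lambda\uparrow1$ give $\pi\mathcal R\ge(1-o(1))k_0$. ∎

## 4 Limiting cases and verification of sharpness

### 4.1 Two-band ensemble

Let $T=b\,U\,\mathrm{diag}(\pm1)\,U^*$, where $U$ is a Haar unitary independent of $V$ and $N^{-1}\operatorname{tr}T\to\tau\in(-b,b)$. This is an RP ensemble with correlated off-diagonal entries of size $N^{-1/2}$.

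We use the addition law for unitarily invariant matrices, which holds under our first-moment bound [15], in its subordination form [16]. For $\operatorname{Im}z>0$, the mean normalized trace of the resolvent converges to a function $m_\infty$ satisfying
$$m_\infty(z)=m(\omega)=\frac{\tau+\omega_2}{b^2-\omega_2^2},\qquad \omega+\omega_2=z-\frac1{m_\infty(z)}.$$
Here $\omega(z)$ and $\omega_2(z)$ are the unique holomorphic self-maps of the upper half-plane that satisfy these equations and are asymptotic to $z$ at $i\infty$. Eliminating $\omega_2$ gives
$$(\omega-z+\tau)\big(z+\tau+h(\omega)\big)=-(b^2-\tau^2).\tag{15}$$

*Proof that each of 2 and 3 implies 1 in Theorem 1.* The singularity used here is the one found in [13]; we give a short derivation. Suppose $E^2+\sigma^2\le b^2$. Decreasing $b$, we may assume equality. Take $\tau=-E$ and $z=E+i\eta$. Then
$$(\omega-2E-i\eta)\big(i\eta+h(\omega)\big)=-\sigma^2.\tag{16}$$
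A finite limit point of $\omega$ as $\eta\downarrow0$ would satisfy $|h|^2\operatorname{Im}\omega=\sigma^2\operatorname{Im}h$. However, $h=-m^{-1}\mathbb E[V_1/(V_1-\omega)]$ and $\mathbb EV_1=0$. The Cauchy–Schwarz inequality and (1) give
$$|h|^2\operatorname{Im}\omega<\sigma^2\operatorname{Im}h.\tag{17}$$
The inequality is strict because $(v-\omega)^{-1}$ is not affine in $v$. It also holds for real $\omega$. Hence $\omega\to\infty$ and $m_\infty(E+i\eta)\to0$, which contradicts statement 3.

If statement 2 held, $m_\infty$ would be holomorphic near $E$ by Vitali's theorem. It vanishes at $E$ and preserves the upper half-plane, so $c=m_\infty'(E)>0$. By (2), $\eta\omega\to i/c$. Along this nontangential approach, $\omega\,\mathbb E[V_1^2/(V_1-\omega)]\to-\sigma^2$ by dominated convergence, and so $\omega h(\omega)\to-\sigma^2$. Equation (16) becomes $-1/c-\sigma^2=-\sigma^2$, a contradiction. ∎

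*Proof of the upper bounds in (12).* Take stable disorder with $W=1$, $\tau=0$ and $b=\xi<\xi_c$. Write $h(iy)=ig(y)$. For $z=-i\delta$ with $\delta<0$, symmetry and uniqueness make $\omega$ purely imaginary. By (15), $\omega-z=i/k$ for some $k>0$, and
$$\delta=g(1/k-\delta)-\xi^2k,\qquad m_\infty(-i\delta)=\frac{ik}{1+\xi^2k^2}.\tag{18}$$

By Theorem 1, $m_\infty$ is holomorphic at zero and $\operatorname{Im}m_\infty(0)\ge\pi\mathcal R>0$. So $y=1/k$ stays bounded as $\delta\uparrow0$, and its limit points solve $yg(y)=\xi^2$. The continuous function $yg(y)$ is strictly below $\xi_c^2$ on $[0,\infty)$; for $\mu=2$ this is (17). The solutions therefore tend to infinity as $\xi\to\xi_c$, and (11) gives $k\sim k_0$. Since $\xi k_0\to0$, we get $\pi\mathcal R\le(1+o(1))k_0$.

By Vitali's theorem, $m_\infty$ is holomorphic on $|z|<\Delta$. It is purely imaginary on the imaginary axis. The second equation of (18) continues $k$ as a real analytic function of $\delta<\min(\Delta,1)$, as long as $0<k\le2k_0$. The first equation persists by the identity theorem. By (11), for $\delta\ge0$ it reads
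$$(1+o(1))\,\delta=F(k)+o(F_*).$$
Thus $k$ cannot reach $2k_0$, where $F$ is a negative multiple of $F_*$. By (18), it cannot tend to zero at a positive $\delta$ either. The equation therefore holds for all $0\le\delta<\min(\Delta,1)$, which forces $\Delta\le(1+o(1))F_*$. This completes the proof of Theorem 3. ∎

### 4.2 Power-law hopping

**Corollary.** Assume (A). On boxes in $\mathbb Z^d$, let $T_{xy}=J(x-y)$, where $J(0)=0$ and
$$J(u)=\Theta(u/|u|)\,|u|^{-\alpha}\qquad(u\ne0).$$
Here $\alpha>0$ is arbitrary and $\Theta$ is any smooth, real, even function on the sphere. The family of all boxes with sufficiently long sides is regular at every real $E$. In particular, every infinite-volume limit of the DoS is real analytic on $\mathbb R$.

*Proof.* Let $\nabla$ be the forward difference in the first coordinate. Then $\nabla^dJ(u)=O(|u|^{-\alpha-d})$ is summable. Let the rows of $A$ be all stencils of $\nabla^d$ that fit inside the box. Each column contains a nonzero integer entry, and $(AT)_{xy}=\nabla^dJ(x-y)$.

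Let $B$ keep the entries of $AT$ with $|x-y|\le R$. By Schur's test,
$$\|AT-B\|\le\sum_{|u|>R}|\nabla^dJ(u)|,$$
which is below $\sigma$ for large $R$. Theorem 2 applies. ∎

This includes dipolar coupling and the range $\alpha<d$, where $\|T\|$ can grow as a power of the volume. A mobility edge in any of these models produces no singularity of the mean DoS as a function of energy.

### 4.3 Lévy-RP ensemble

Lévy hopping has unbounded entries, and the theorems above do not cover it. Its scaling function can be examined directly. In this subsection $\mu\in(0,2)$ is the index of the hopping, $\beta=\mu/2$, and $\xi$ is the variable of [1]. The equations derived there are
$$Y=\frac1{\mathrm B(\frac12,\beta)}\int_0^\infty t^{\beta-1}e^{-S(t)}dt,\qquad
\tilde\rho(\epsilon)=\frac1{2\pi}\operatorname{Re}\int_0^\infty e^{-S(t)}dt,$$
where $S(t)=-i\epsilon t/2+Yt^\beta+t^2/8\xi^2$.

**Proposition.** The first equation has exactly one solution in the sector $\mathcal K=\{|\arg Y|<\pi\beta/2\}$. The resulting $\tilde\rho$ is positive and jointly real analytic in $\epsilon\in\mathbb R$, $\xi\in(0,\infty)$ and $\mu\in(0,2)$.

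*Proof.* Let $X>0$ be stable with $\mathbb Ee^{-tX}=e^{-t^\beta}$. Let $\Lambda$ be an independent centered Gaussian of variance $1/4\xi^2$. For $Y\in\overline{\mathcal K}$, the right side $\Phi(Y)$ of the first equation is a positive multiple of
$$\mathbb E\,\big(Y^{1/\beta}X+i\Lambda-i\epsilon/2\big)^{-\beta}.$$
Since $\Lambda$ has full support, this lies in the open sector.

The function $\Phi$ is entire and is bounded on $\overline{\mathcal K}$. It therefore maps a large truncated sector into a compact subset of that sector. By the Schwarz–Pick lemma, it has a unique fixed point, at which $|\Phi'|<1$. The implicit function theorem gives analyticity in the parameters.

Conditionally on $X$, the expression for $\tilde\rho$ is a positive multiple of a Poisson integral, or boundary value, of the Gaussian density. Hence $\tilde\rho>0$. ∎

The scaling function of [1] is thus analytic through the mobility edge and through the tricritical index $\mu=1$.

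## 5 Conclusion

Under assumption (A), hopping of norm at most $b$ can make the mean DoS singular, or make it vanish, exactly in the region $E^2+\sigma^2\le b^2$. The two-band RP ensemble attains the boundary of this region. For Gaussian and symmetric stable disorder it is also asymptotically extremal at the band center, and the minimal $\rho(0)$ obeys the scaling laws of Theorem 3. Hopping that sparse operations reduce uniformly below $\sigma$, including the power laws of Section 4.2, never produces a singularity.

The constants in Theorem 2 come from compactness and are not explicit. We also leave open whether, for hopping of bounded norm, the condition $\|T\|\le b<\sigma$ can be weakened to the golden-rule condition $\max_j\sum_l|T_{jl}|^2\le b^2<\sigma^2$.
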